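# Flatness of a PDE-based multi-agent continuum: necessary and sufficient conditions on the time-varying reaction coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flatness-based motion planning is studied for a cascade of two diffusion-reaction equations that models an agent continuum. The time-varying reaction coefficient is only assumed to be bounded and continuous. The series of formal integration are shown to converge for all positions of the flat output, locally uniformly in space and in that position and uniformly in time, if and only if the spatial integrals of the coefficient are Gevrey functions of order two in time with an explicit radius. The same condition with the radius divided by $\sqrt2$ characterises the existence of the planned trajectories, which are then obtained by a summation method. A single constant output already forces these conditions. In turn they allow all outputs of Gevrey order two whose radius is at least a sharp threshold. Some admissible coefficients are nowhere differentiable in time.

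## 1 Introduction

Continuum models turn the deployment of many agents into a boundary control problem for a partial differential equation (PDE), see Frihauf and Krstic (2011) and Meurer and Krstic (2011). Freudenthaler and Meurer (2019) use two diffusion-reaction equations in cascade. One governs the agent positions and the other distributes the reaction parameter of the first. Their motion planning rests on a convergence theorem. If the prescribed reaction coefficient and the flat output are Gevrey functions of order $\alpha<2$ in time, then formal integration yields a convergent series, wherever the flat output is placed.

Series of this type were used for the heat equation by Laroche et al. (2000). Formal integration with coefficients varying in space and time is due to Meurer and Kugi (2009), and rough time-invariant coefficients are treated by Martin et al. (2016). Order two is the familiar borderline, where the size of the Gevrey constant matters. For semilinear equations with small data it is considered by Guo and Littman (1995) and Laurent and Rosier (2020), see also Laurent et al. (2025).

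The closest sharp result is that of Davron and Lissy (2025), who determine exactly which outputs the constant-coefficient heat equation can track. Their threshold differs by a factor $\sqrt2$ from the one needed for the power series to converge. For time-varying coefficients the available conditions are only sufficient. Some restriction is to be expected, since Kannai (1990) found smooth coefficients for which a related kernel equation has no solution, see also the remarks in Apraiz et al. (2026). I am not aware of an earlier characterisation of the admissible coefficients, even for one equation.

This paper gives such a characterisation among bounded continuous coefficients, with all properties required uniformly in time and locally uniformly in the position of the flat output.

1. The hypothesis of the convergence theorem is replaced by a necessary and sufficient one (Theorem 1). It concerns only spatial integrals of the coefficient and the smaller diffusion coefficient.
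2. A second condition is necessary and sufficient for the planned trajectories to exist, whether or not the series converge (Theorem 2).
3. Under the second condition the trajectories are recovered from the same series by summation.

The main difficulty is necessity. It is a nonlinear regularity theorem in which no time regularity of the coefficient is known at the outset.

Several tools are borrowed. The frequency blocks are those of the $\alpha$-modulation spaces of Gröbner (1992). Exponential Fourier weights are used as in Foias and Temam (1989), with norms ordered as in Chemin and Lerner (1995). The gain in the product estimate is a standard Gevrey device, see Bedrossian and Masmoudi (2015). The quasi-derivative comes from the theory of singular potentials (Savchuk and Shkalikov, 1999). Summation methods were applied to flatness by Meurer and Zeitz (2005).

Section 2 formulates the problem. Section 3 states the results and proves sufficiency, and Section 4 proves necessity. Examples follow in Section 5, and Section 6 concludes.

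## 2 Problem formulation

### 2.1 Continuum model

Let $a,b,\ell>0$ and $m=\min\{a,b\}$. The state $\eta=(x,c)$ satisfies

$$
\partial_tx=a\,\partial_z^2x+cx,\qquad \partial_tc=b\,\partial_z^2c+dc,\qquad (z,t)\in(0,\ell)\times\mathbb R. \tag{1}
$$

The inputs are the leader velocities $\partial_t\eta(0,t)$ and $\partial_t\eta(\ell,t)$. Throughout, $d$ is real, bounded and continuous on $[0,\ell]\times\mathbb R$. The letter $I$ denotes a compact subinterval of $(0,\ell)$, and $\|\cdot\|$ is the supremum norm in $t\in\mathbb R$. A *solution* is bounded on every $I\times\mathbb R$ and satisfies (1) in the sense of distributions.

Two classical facts are used.

**Interior regularity.** Let $\operatorname{Re}\mu>0$, and let $f$ and $\partial_z^2f-\mu\partial_tf$ be bounded on a strip $I\times\mathbb R$. On every smaller strip:

- $f$ is $\frac78$-Hölder in $t$;
- $\partial_zf$ is bounded, $\frac78$-Hölder in $z$ and $\frac7{16}$-Hölder in $t$.

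The constants depend only on $\mu$, the strips and the two bounds. This follows by cutting off in $z$ and convolving with the damped heat kernel $e^{-t}(\mu/4\pi t)^{1/2}e^{-\mu z^2/4t}$, $t>0$.

**Unique continuation** (Saut and Scheurer, 1987). A solution of $\partial_tf=b\partial_z^2f+gf$ with locally bounded $f$ and $g$ that vanishes on one side of a line $z=\xi$ vanishes identically.

### 2.2 Formal state and input parametrisation

The flat output at the position $\xi$ is

$$
y_1=\eta(\xi,\cdot),\qquad y_2=\partial_z\eta(\xi,\cdot).
$$

It determines the solution. Indeed, unique continuation applies to the difference of two solutions, cut off at $z=\xi$, first for $c$ and then for $x$. The choice $y_1=(1,1)$, $y_2=(0,0)$ is called the *unit output*.

Formal integration starts from $(x_0,c_0)=y_1+(z-\xi)y_2$ and sets

$$
\begin{aligned}
c_n&=\frac1b\int_\xi^z(z-s)\,(\partial_tc_{n-1}-d\,c_{n-1})(s,t)\,ds,& c&=\sum_{n\ge0}c_n,\\
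x_n&=\frac1a\int_\xi^z(z-s)\,(\partial_tx_{n-1}-c\,x_{n-1})(s,t)\,ds,& x&=\sum_{n\ge0}x_n.
\end{aligned} \tag{2}
$$

As in the proof of Freudenthaler and Meurer (2019), $c$ is computed first and then serves as the coefficient for $x$. The terms $\eta_n=(x_n,c_n)$ are said to be *defined* if all $\eta_n$ and $\partial_t\eta_n$ exist and are continuous.

### 2.3 Classes of outputs and coefficients

**Definition 1.** For $R>0$, the class $\mathcal G(R)$ consists of the smooth functions $f$ on $\mathbb R$ such that for every $0<R'<R$ there is $C$ with $\|f^{(n)}\|\le C(2n)!/R'^{\,2n}$ for all $n\ge0$. An output belongs to $\mathcal G(R)$ if its four components do.

**Definition 2.** For $\nu>0$, the coefficient $d$ belongs to $\mathcal D_\nu$ if for every $I$ and every $\theta\in(0,1)$ there is $C$ such that

$$
\Big\|\partial_t^n\int_{z_1}^{z_2}d(s,\cdot)\,ds\Big\|\le C\,\frac{\nu^n\,(2n)!}{\big(\theta\max\{z_1,\ell-z_2\}\big)^{2n}} \tag{3}
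$$

for all $n\ge0$ and all $z_1\le z_2$ in $I$.

Note that $\mathcal D_\nu=\bigcap_{\nu'>\nu}\mathcal D_{\nu'}$.

## 3 Trajectory planning for the agent continuum

### 3.1 Main results

Write $\ell_\xi=\max\{\xi,\ell-\xi\}$.

**Theorem 1 (Convergence).** The following are equivalent.

1. For the unit output and every $\xi\in(0,\ell)$ the terms in (2) are defined. For every $I$, each term is bounded and both series converge uniformly in $(\xi,z,t)\in I\times I\times\mathbb R$.
2. $d\in\mathcal D_m$.
3. For every $\xi\in(0,\ell)$ and every output in $\mathcal G(\ell_\xi/\sqrt m)$ the terms are defined, and for every $I$ there are $C$ and $\vartheta<1$ with $|\eta_n|\le C\vartheta^n$ on $I\times\mathbb R$. For a fixed output in $\mathcal G(\ell/\sqrt m)$ these constants can be chosen independently of $\xi\in I$.

In this case the sum is the classical solution of (1) with the given output.

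**Theorem 2 (Flatness).** The following are equivalent.

1. For every $\xi\in(0,\ell)$ system (1) has a solution with the unit output, and this family is bounded in $(\xi,z,t)\in I\times I\times\mathbb R$ for every $I$.
2. $d\in\mathcal D_{2m}$.
3. For every $\xi\in(0,\ell)$ and every output in $\mathcal G(\ell_\xi/\sqrt{2m})$ system (1) has a classical solution with this output. For a fixed output in $\mathcal G(\ell/\sqrt{2m})$ this family is bounded on every $I\times I\times\mathbb R$.

In this case the solution in item 3 is given by (2) with each sum replaced by its Mittag-Leffler sum,

$$
c=\lim_{\varepsilon\downarrow0}\sum_{n\ge0}\frac{c_n}{\Gamma(1+\varepsilon n)},\qquad x=\lim_{\varepsilon\downarrow0}\sum_{n\ge0}\frac{x_n}{\Gamma(1+\varepsilon n)}, \tag{4}
$$

uniformly on every $I\times\mathbb R$.

The equivalences concern the open interval. With a strict margin the parametrisation extends to the leaders.

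**Corollary 1.** Let $\xi\in[0,\ell]$. Suppose that $\|f^{(n)}\|\le MD^n(n!)^2$ for all $n\ge0$ whenever $f$ is a component of the output or one of the functions $\int_0^zd(s,\cdot)\,ds$, $z\in[0,\ell]$.

- If $D\ell_\xi^2<4m$, the series (2) and their time derivatives converge geometrically on $[0,\ell]\times\mathbb R$.
- If $D\ell_\xi^2<8m$, then (4) holds uniformly on $[0,\ell]\times\mathbb R$, also after differentiation in $t$.

In both cases the limit solves (1) with the given output.

Data of Gevrey order $\alpha<2$ satisfy the hypothesis for every $D>0$. Corollary 1 therefore contains the convergence statement of Freudenthaler and Meurer (2019).

### 3.2 Frequency decomposition

Let $\psi$ be smooth, real and even, supported in $[-\frac34,\frac34]$, with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. Let $\Delta_j$ be the Fourier multiplier in $t$ with symbol $\psi(\operatorname{sgn}(\omega)\sqrt{|\omega|}-j)$. Put $\langle j\rangle=1+|j|$ and

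$$
\Omega_j=\{\omega:\ |\operatorname{sgn}(\omega)\sqrt{|\omega|}-j|\le\tfrac34\}.
$$

Let $B_j$ be the space of bounded functions with spectrum in $\Omega_j$. For $j\neq0$ the interval $\Omega_j$ has length comparable to $|j|$, and $|\omega|$ is comparable to $j^2$ on it.

The inequality $\|\check\varphi\|_{L^1}^2\le C\|\varphi\|_{L^2}\|\varphi'\|_{L^2}$ shows that the $\Delta_j$ are uniformly bounded on $L^\infty$. It also gives the following multiplier bound for $j\ne0$. If $|\varphi|+|j||\varphi'|\le M$ on the interval defined like $\Omega_j$ with $\frac78$ in place of $\frac34$, then $\varphi$ acts on $B_j$ by convolution with a kernel of $L^1$ norm at most $CM$. Integrals and derivatives in $z$ are taken pointwise in $t$ and commute with such convolutions.

For $\mu\in\mathbb C\setminus\{0\}$ let $K=K_\mu$ have the symbol $\sqrt{i\mu\omega}$, with the principal root. The real part $w(\omega)$ of this symbol satisfies

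$$
w(\omega)^2=\tfrac12\big(|\mu||\omega|-\omega\operatorname{Im}\mu\big).
$$

Put $w_j=w(j|j|)$ and $\chi(\mu)=\sqrt{(|\mu|+|\operatorname{Im}\mu|)/2}$. Then $\max\{w_j,w_{-j}\}=\chi(\mu)|j|$ and $|w-w_j|\le C$ on $\Omega_j$. If $\operatorname{Re}\mu>0$, then $w_j$ is comparable to $|j|$. On $B_j$, $j\ne0$, one has $K^2=\mu\partial_t$ and the operator bounds

$$
\|K^{\pm1}\|\le C|j|^{\pm1},\qquad \|e^{hK}\|\le Ce^{hw_j}\quad(|h|\le\ell), \tag{5}
$$

locally uniformly in $\mu\neq0$.

If $f$ is bounded and $\gamma$-Hölder, then

$$
\|\Delta_jf\|\le C\langle j\rangle^{-2\gamma}. \tag{6}
$$

To see this, subtract from $f$ a mollification with spectrum in $|\omega|\le j^2/32$.

**Lemma 1.** Let $0<R'<R$ and let $f$ be bounded.

- If $\|f^{(n)}\|\le M(2n)!R^{-2n}$ for all $n$, then $\|\Delta_jf\|\le CMe^{-R'|j|}$ for all $j$.
- If $\|\Delta_jf\|\le Me^{-R|j|}$ for all $j$, then $\|f^{(n)}\|\le CM(2n)!R'^{\,-2n}$ for all $n$.

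The constants are locally uniform in $(R,R')$.

*Proof.* For $|j|\ge2$ the multiplier bound for $(i\omega)^{-n}$ gives $\|\Delta_jf\|\le C(n+1)(|j|-1)^{-2n}\|f^{(n)}\|$. Choose $n=\lfloor R(|j|-1)/2\rfloor$ and use Stirling's formula. Conversely, Bernstein's inequality gives $\|f^{(n)}\|\le M\sum_j\langle j\rangle^{2n}e^{-R|j|}$, and $\langle j\rangle^{2n}\le(2n)!R'^{\,-2n}e^{R'\langle j\rangle}$. ∎

Thus $d\in\mathcal D_\nu$ if and only if, for every $I$ and $\theta<1$,

$$
\Big\|\Delta_j\int_{z_1}^{z_2}d(s,\cdot)\,ds\Big\|\le C\exp\Big(-\frac{\theta\max\{z_1,\ell-z_2\}}{\sqrt\nu}\,|j|\Big) \tag{7}
$$

for all $j$ and all $z_1\le z_2$ in $I$.

For $N\in(0,\infty]$ put $w_j^N=\min\{w_j,N\}$. For functions of $t$ that depend on a parameter in a set $T$, and for $r:T\to[0,r_0]$, define

$$
|f|_{r,\sigma}=\sum_j\langle j\rangle^\sigma\sup_T\,e^{rw_j^N}\|\Delta_jf\|.
$$

**Lemma 2.** For $\sigma\in\{\frac12,\frac32\}$,

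$$
|fg|_{r,\sigma}\le C\big(|f|_{r,\sigma}|g|_{r/2,\sigma}+|f|_{r/2,\sigma}|g|_{r,\sigma}\big),
$$

where $C$ depends only on $\mu$ and $r_0$.

*Proof.* Expand $fg=\sum_{k,l}\Delta_kf\,\Delta_lg$. The term $(k,l)$ contributes to the block $j$ only if $\Omega_j$ meets $\Omega_k+\Omega_l$. The function $w^2$ is subadditive, and $\sqrt{A^2+B^2}\le A+B/2$ for $A\ge B\ge0$. Hence for such $j$

$$
w_j^N\le\max\{w_k^N,w_l^N\}+\tfrac12\min\{w_k^N,w_l^N\}+C.
$$

It remains to count these $j$. Suppose $|l|\le|k|$. Then $\langle j\rangle\le C\langle k\rangle$, and $\Omega_k+\Omega_l$ is an interval of length at most $C\langle k\rangle$. It therefore meets at most $C\langle k\rangle^{1/2}$ blocks. If $|l|\le|k|/2$ and $|k|\ge8$, it lies in $|\omega|\ge k^2/4$ and meets a bounded number of blocks. In every case the number is at most $C\langle l\rangle^{1/2}$. The sum of $\langle j\rangle^\sigma$ over these $j$ is thus at most $C\langle k\rangle^\sigma\langle l\rangle^\sigma$. Summation over $k$ and $l$ proves the claim. ∎

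### 3.3 Convergence analysis

Both equations in (1) are handled by one result with a complex parameter.

**Proposition 1.** Let $0\le\xi<L\le\ell$ and $\rho,\epsilon,M>0$. Let $g$ be bounded and continuous on $[\xi,L]\times\mathbb R$, and put $q(z)=\int_\xi^zg(s,\cdot)\,ds$. Suppose that $q$ and the bounded functions $\phi_1,\phi_2$ satisfy

$$
\|\Delta_jq(z)\|\le Me^{-(\rho(L-z)+2\epsilon)|j|},\qquad \|\Delta_j\phi_i\|\le Me^{-(\rho(L-\xi)+2\epsilon)|j|}.
$$

Then for $\chi(\mu)\le\rho$ the problem

$$
\partial_z^2f=\mu(\partial_tf-gf),\qquad f(\xi)=\phi_1,\quad\partial_zf(\xi)=\phi_2 \tag{8}
$$

has a classical solution on $[\xi,L]\times\mathbb R$ with

$$
\|\Delta_jf(z)\|\le Ce^{-(\rho(L-z)+\epsilon)|j|},\qquad C=C(M,\rho,\epsilon,\ell). \tag{9}
$$

The functions $f$ and $\partial_tf$ are holomorphic in $\{\chi(\mu)<\rho\}$ with values in the bounded functions.

*Proof.* In terms of the quasi-derivative $f^{[1]}=\partial_zf+\mu qf$ and the vector $F=(f,f^{[1]})^T$, problem (8) reads

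$$
\partial_zF=\begin{pmatrix}0&1\\ \mu\partial_t&0\end{pmatrix}F+\mathcal A(z)F,\qquad \mathcal A=\begin{pmatrix}-\mu q&0\\-\mu^2q^2&\mu q\end{pmatrix},
$$

with $F(\xi)=(\phi_1,\phi_2)^T$. Only $q$ appears here. On each $B_j$ the operator $\partial_t$ is bounded, and the first matrix has the propagator

$$
\mathcal E(h)=\begin{pmatrix}\cosh hK&K^{-1}\sinh hK\\K\sinh hK&\cosh hK\end{pmatrix},
$$

which is entire in $\mu$.

For $0\le h\le\ell$, its diagonal, upper right and lower left entries are bounded by $Ce^{\rho h|j|}$ times $1$, $\langle j\rangle^{-1}$ and $\langle j\rangle$, respectively. For $j=0$ this follows from the power series. For $j\ne0$ it follows from (5) on the curve $\chi(\mu)=\rho$, where $\rho^2\le|\mu|\le2\rho^2$. The maximum principle extends it to the interior of the curve.

Put $r(z)=\rho(L-z)+\epsilon$ and

$$
|F|_z=\sum_je^{r(z)|j|}\big(\langle j\rangle^{3/2}\|\Delta_jf\|+\langle j\rangle^{1/2}\|\Delta_jf^{[1]}\|\big).
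$$

The bounds above give $|\mathcal E(z-s)F|_z\le C|F|_s$ for $s\le z$. Lemma 2, for the weight $w_j=|j|$ and $N=\infty$, gives $|\mathcal A(s)F|_s\le C|F|_s$. Define

$$
F^0(z)=\mathcal E(z-\xi)F(\xi),\qquad F^{n+1}(z)=\int_\xi^z\mathcal E(z-s)\mathcal A(s)F^n(s)\,ds,
$$

with the integrals taken block by block. By induction $|F^n(z)|_z\le C^{n+1}(z-\xi)^n/n!$. Hence $F=\sum_nF^n$ solves Duhamel's equation and satisfies (9).

Since $r\ge\epsilon$, all block series converge uniformly together with their time derivatives. So $F$ is $C^1$ and holomorphic in $\mu$, and $\partial_tF$ is holomorphic as well. Finally $\partial_zf=f^{[1]}-\mu qf$ is $C^1$ in $z$, so that $f$ is a classical solution of (8). ∎

*Proof of 2 ⇒ 3 ⇒ 1 in Theorems 1 and 2, and of (4).* Let $\nu=m$ or $\nu=2m$, let $d\in\mathcal D_\nu$, and let the output lie in $\mathcal G(\ell_\xi/\sqrt\nu)$. Take $I=[\ell-L,L]$ containing $\xi$. By reflection it suffices to work on $[\xi,L]$.

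Since $L<\ell$, one can choose $\rho>\nu^{-1/2}$, $\theta<1$ and $\epsilon>0$ with

$$
\rho(L-z)+2\epsilon\le\theta(\ell-z)/\sqrt\nu\qquad(z\in I).
$$

By (7) and Lemma 1, Proposition 1 applies with $g=d$ and $\mu=\lambda/b$ for all $\lambda$ in the convex set

$$
\Lambda=\{\lambda\in\mathbb C:\ |\lambda|+|\operatorname{Im}\lambda|<2m\rho^2\}\supset[0,1].
$$

Call the solution $c^\lambda$ and set $c=c^1$. By (9), the primitive of $c$ satisfies the hypothesis of Proposition 1 with $\epsilon/2$ in place of $\epsilon$. A second application, with $g=c$ and $\mu=\lambda/a$, gives $x^\lambda$ for $\lambda\in\Lambda$. Then $(x^1,c^1)$ solves (1).

Integrate (8) twice and compare powers of $\lambda$. This shows that the Taylor coefficients of $c^\lambda$ and $x^\lambda$ at $\lambda=0$ are the terms $c_n$ and $x_n$ of (2). In particular these terms are defined, and the construction does not depend on $I$.

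If $\nu=m$, then $\Lambda$ contains the disc $|\lambda|<m\rho^2$, and $m\rho^2>1$. Cauchy's estimates give geometric convergence.

In both cases, let $E_\varepsilon(\zeta)=\sum_n\zeta^n/\Gamma(1+\varepsilon n)$. As $\varepsilon\downarrow0$ it tends to $(1-\zeta)^{-1}$, locally uniformly on $\mathbb C\setminus[1,\infty)$ (Hardy, 1949). On a contour in $\Lambda$ around $[0,1]$,

$$
\sum_n\frac{c_n}{\Gamma(1+\varepsilon n)}=\frac1{2\pi i}\oint c^\lambda E_\varepsilon(1/\lambda)\frac{d\lambda}\lambda\longrightarrow\frac1{2\pi i}\oint\frac{c^\lambda\,d\lambda}{\lambda-1}=c.
$$

The same holds for $x$, which proves (4).

For a fixed output in $\mathcal G(\ell/\sqrt\nu)$, all constants are independent of $\xi\in I$. The unit output is such an output, so 3 implies 1. ∎

*Proof of Corollary 1.* One has $(n!)^2\le C\sqrt{n+1}\,4^{-n}(2n)!$. By Lemma 1 the blocks of all the data decay at every rate below $2/\sqrt D$. If $D\ell_\xi^2<4\nu$, choose $\rho>\nu^{-1/2}$ and $\epsilon>0$ with $\rho\ell_\xi+2\epsilon<2/\sqrt D$. The preceding proof then applies with $L=\ell$, on each side of $\xi$, to the solution and to its time derivative. ∎

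## 4 Regularity enforced by flatness

### 4.1 A converse for complex parameters

Both remaining implications follow from the next result.

**Proposition 2.** Let $\operatorname{Re}\beta>0$ and $\operatorname{Re}\mu>0$. Suppose that for every $\xi\in(0,\ell)$ there is a distributional solution of

$$
\partial_z^2c=\beta(\partial_tc-dc),\qquad c(\xi)=1,\quad\partial_zc(\xi)=0.
$$

If $\mu\ne\beta$, suppose that there is also one of

$$
\partial_z^2x=\mu(\partial_tx-cx),\qquad x(\xi)=1,\quad\partial_zx(\xi)=0.
$$

If these families are bounded on every $I\times I\times\mathbb R$, then $d\in\mathcal D_\nu$ with $\nu=\chi(\mu)^{-2}$.

The proof needs an estimate for a single block.

**Lemma 3.** Let $\operatorname{Re}\mu>0$, $j\ne0$ and $\theta_*\in(0,1)$. Let $U,F_0,F_1$ be bounded $B_j$-valued functions on $[\xi,L]$ with

$$
U''-K^2U=F_0+F_1',\qquad U(\xi)=U'(\xi)=0.
$$

Put $W(z)=\|U'(z)\|+|j|\|U(z)\|$ and $\|F\|_p=\sup_ze^{p(L-z)}\|F(z)\|$. For every $p\ge0$,

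$$
e^{p(L-z)}W(z)\le C\big(W(L)+\|F_0\|_p+|j|\|F_1\|_p\big). \tag{10}
$$

If $0\le p\le\theta_*w_j$, then

$$
W(z)\le Ce^{-(L-z)w_j}W(L)+Ce^{-p(L-z)}\big(|j|^{-1}\|F_0\|_p+\|F_1\|_p\big). \tag{11}
$$

The constants depend only on $\mu$, $\ell$ and $\theta_*$.

*Proof.* The functions $V_\pm=U'\pm KU-F_1$ satisfy

$$
V_\pm'=\pm KV_\pm+F_0\pm KF_1,\qquad V_\pm(\xi)=-F_1(\xi),
$$

and $W\le C(\|V_+\|+\|V_-\|+\|F_1\|)$. Integrate the equation for $V_-$ forwards from $\xi$. Integrate the one for $V_+$ forwards from $\xi$ if $p\ge w_j$, and backwards from $L$ if $p<w_j$.

By (5), the kernels in the norm $\|\cdot\|_p$ are at most $Ce^{-(w_j+p)|z-s|}$ and $Ce^{-|w_j-p||z-s|}$. They are bounded, which gives (10). If $p\le\theta_*w_j$, their integrals are at most $C/|j|$, which gives (11). ∎

### 4.2 Proof of Proposition 2

Fix $0<L_0<L<L'<\ell$ and $\theta_*\in(0,1)$. The symbols $K$ and $w_j$ refer to $\mu$. Choose $\gamma_0>0$ with $(1-\theta_*)w_j\ge\gamma_0|j|$. For $\xi\le z$ put

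$$
h=z-\xi,\qquad q=\int_\xi^zd(s,\cdot)\,ds,\qquad u=c-1,\qquad v=x-1,\qquad G=u+v+uv.
$$

If $\mu=\beta$, set $v=0$ and omit the estimates for $v$. These are functions of $(\xi,z,t)$, and a subscript $z$ denotes a derivative. Let $T=\{(\xi,z):L_0\le\xi\le z\le L\}$. Constants $C$ do not depend on $j$, on $\xi$, or on the parameters $\theta,N,\delta,J$ introduced below.

**Step 1: an identity for the coefficient.** For $j\ne0$ define

$$
\mathcal I_jf(\xi)=\int_\xi^{L'}e^{-hK}\Delta_jf(\xi,z)\,dz,\qquad H_j=\mathcal I_jd.
$$

Differentiation in $\xi$ gives

$$
\Delta_jd=KH_j-H_j',\qquad \Delta_jq(\xi,z)=\int_\xi^zKH_j(s)\,ds+H_j(\xi)-H_j(z). \tag{12}
$$

If $f=f_z=0$ at $z=\xi$, integration by parts gives

$$
\mathcal I_j(f_{zz}-\mu\partial_tf)=e^{-(L'-\xi)K}(\partial_z+K)\Delta_jf\big|_{z=L'}.
$$

Apply this to the equations

$$
u_{zz}-\mu\partial_tu=(\beta-\mu)\partial_tu-\beta d-\beta du,\qquad v_{zz}-\mu\partial_tv=-\mu(1+G).
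$$

Use $\Delta_j1=0$ and eliminate $\mathcal I_ju$. With $\kappa=1-\mu/\beta$, the result is

$$
H_j(\xi)=-\int_\xi^{L'}e^{-hK}\Theta_j\,dz+R_j(\xi),\qquad \Theta_j=\Delta_j(du)+\kappa\,\partial_t\Delta_j(v+uv), \tag{13}
$$

where $\|R_j(\xi)\|\le C|j|^3e^{-(L'-\xi)w_j}$ by interior regularity.

**Step 2: initial regularity.** Interior regularity and (6) give, for $L_0\le\xi\le z\le L'$,

$$
|u|+|v|\le Ch^{15/8},\qquad \|\Delta_ju\|+\|\Delta_jG\|\le C\langle j\rangle^{-7/4}.
$$

The same bounds hold with any larger endpoint below $\ell$. Apply (11) to $\Delta_jv$ with $p=0$ on such a longer interval, so that the boundary term is exponentially small. This yields

$$
\|\Delta_jv_z\|+|j|\|\Delta_jv\|\le C|j|^{-11/4}\qquad(z\le L'). \tag{14}
$$

Hence $\|\Theta_j\|\le C(h^{15/8}+|j|^{-7/4}+j^2h^{15/4})$, and

$$
\int_\xi^{L'}e^{-\gamma_0|j|h}\|\Theta_j\|\,dz\le C|j|^{-11/4}. \tag{15}
$$

By (13) and (12), $\|H_j\|\le C|j|^{-11/4}$ on $[L_0,L]$ and $\|\Delta_jq\|\le C\langle j\rangle^{-7/4}$ on $T$. As $L$ was arbitrary, the bound for $q$ also holds on larger triangles.

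Since $\sum_j\langle j\rangle^{2/3-7/4}<\infty$, Bernstein's inequality shows that $q$ is $\frac13$-Hölder in $t$. So is $qu_z$, and (6) gives $\|\Delta_j(qu_z)\|\le C\langle j\rangle^{-2/3}$. Lemma 2 with $r=0$ gives $|qc|_{0,1/2}<\infty$.

Now write $dc=(qc)_z-qu_z$. Apply (11) to $\Delta_ju$ with $K_\beta$ and $p=0$ on $[\xi,L']$. It follows that

$$
\sum_{j\ne0}|j|^{1/2}\sup_T\big(\|\Delta_ju_z\|+|j|\|\Delta_ju\|\big)<\infty. \tag{16}
$$

**Step 3: weighted norms.** For $\theta\in[0,\theta_*]$, $N\in(0,\infty]$ and $f$ defined on $T$, put

$$
[f]_j=\sup_Te^{\theta(L-z)w_j^N}\|\Delta_jf\|,\qquad |f|_\theta=\sum_j\langle j\rangle^{1/2}[f]_j,\qquad |f|_\theta^+=\sum_j\langle j\rangle^{3/2}[f]_j.
$$

For $\delta\in(0,1]$, a superscript $\delta$ means that the supremum is restricted to $h\le\delta$. Lemma 2 applies to all these norms. Put $[H_j]=\sup_{z\in[L_0,L]}e^{\theta(L-z)w_j^N}\|H_j(z)\|$ and

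$$
\begin{aligned}
P_\theta&=\sum_{j\ne0}|j|^{3/2}[H_j],\\
Z_\theta&=1+P_\theta+|u|_\theta^++|u_z|_\theta+|v|_\theta^++|v_z|_\theta,\\
S_\theta&=\sum_{|j|>1/\delta}|j|^{3/2}[H_j]+|q|_\theta^\delta+|u_z|_\theta^\delta+|v_z|_\theta^\delta.
\end{aligned}
$$

Step 2 shows that $Z_0<\infty$. For finite $N$ it follows that $Z_\theta$ is finite and continuous in $\theta$.

The weight decreases in $z$. Hence (12) gives $|q|_\theta\le CZ_\theta$, and so $S_\theta\le CZ_\theta$. For the same reason the averages $\tilde u=u/h$ and $\tilde v=v/h$ of $u_z$ and $v_z$ satisfy $[\tilde u]_j\le[u_z]_j$ and $[\tilde v]_j\le[v_z]_j$, also with the superscript $\delta$.

Finally, $q$, $u_z$ and $v_z$ tend to zero uniformly as $h\to0$. By dominated convergence,

$$
Z_\theta<\infty\quad\Longrightarrow\quad S_\theta\to0\ \text{ as }\ \delta\to0. \tag{17}
$$

**Step 4: the main inequality.** For finite $N$ and all $J\ge1$, it is claimed that

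$$
Z_\theta\le CZ_{\theta/2}\Big[e^{C\theta J}+\Big(S_{\theta/2}+\frac{C_\delta}JZ_{\theta/2}\Big)Z_\theta\Big], \tag{18}
$$

where $C_\delta$ may depend on $\delta$ but not on $\theta$, $N$ or $J$.

The blocks $|j|\le J$ contribute at most $e^{C\theta J}Z_0$ to $Z_\theta$. Let $\sum'$ denote summation over $|j|>J$. Note that $\sum'\langle j\rangle^{1/2}[f]_j\le J^{-1}|f|_\theta^+$.

*(a) The function $v$.* By (11) with $p=\theta w_j^N$, and by (14),

$$
[v_z]_j+|j|[v]_j\le C|j|^{-11/4}+C|j|^{-1}[G]_j.
$$

Lemma 2 gives $|G|_\theta^+\le CZ_{\theta/2}Z_\theta$. Therefore

$$
{\sum}'|j|^{3/2}\big([v_z]_j+|j|[v]_j\big)\le C+CJ^{-1}Z_{\theta/2}Z_\theta. \tag{19}
$$

*(b) The functions $H_j$.* For $\xi\le L$ and $\xi\le z\le L'$, (5) gives

$$
e^{\theta(L-\xi)w_j^N}\|e^{-hK}\|\le Ce^{-\gamma_0|j|h}\,e^{\theta(L-z)w_j^N}.
$$

By (15), the part $z>L$ of the integral in (13) contributes at most $C|j|^{-11/4}$ to $[H_j]$. So does $R_j$. On $[\xi,L]$ use $uv=h^2\tilde u\tilde v$ and, since $d=q_z$,

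$$
\int_\xi^Le^{-hK}\Delta_j(du)\,dz=he^{-hK}\Delta_j(q\tilde u)\big|_{z=L}+\int_\xi^Le^{-hK}\big(hK\Delta_j(q\tilde u)-\Delta_j(qu_z)\big)\,dz.
$$

After multiplication by $|j|$, the products $f\in\{q\tilde u,\ qu_z,\ \tilde u\tilde v\}$ are integrated against kernels bounded by $C|j|(1+|j|h)^2e^{-\gamma_0|j|h}$. The boundary term has the factor $C|j|he^{-\gamma_0|j|h}$. The total mass of these factors is at most $C$, and their mass in $h>\delta$ is at most $C/(\delta|j|)$. Thus

$$
|j|[H_j]\le C|j|^{-7/4}+Cj^2[v]_j+C\sum_f\Big([f]_j^\delta+\frac{[f]_j}{\delta|j|}\Big).
$$

For each of the three products, Lemma 2 gives $|f|_\theta^\delta\le CS_{\theta/2}Z_\theta$ and $|f|_\theta\le CZ_{\theta/2}Z_\theta$. Multiply by $|j|^{1/2}$, sum over $|j|>J$, use (19), and add the low blocks. This gives

$$
P_\theta\le Ce^{C\theta J}+C\Big(S_{\theta/2}+\frac{Z_{\theta/2}}{\delta J}\Big)Z_\theta. \tag{20}
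$$

*(c) The function $u$.* By (12), $d=d^\flat+E-H_z$, where

$$
d^\flat=\sum_{|j|\le1/\delta}\Delta_jd,\qquad E=\sum_{|j|>1/\delta}KH_j,\qquad H=\sum_{|j|>1/\delta}H_j.
$$

The last two series converge uniformly by Step 2. Each $H_j$ affects only the blocks adjacent to $j$ and the block $j$ itself. Hence

$$
|d^\flat|_\theta^+\le C_\delta,\qquad |E|_\theta+|H|_\theta^+\le C\min\{P_\theta,S_\theta\}.
$$

Write $dc=d^\flat c+Ec+Hu_z-(Hc)_z$. Lemma 2 gives $|d^\flat c|_\theta^+\le C_\delta Z_\theta$ and

$$
|Ec|_\theta+|Hu_z|_\theta+|Hc|_\theta^+\le C\big(P_\theta Z_{\theta/2}+S_{\theta/2}Z_\theta\big).
$$

Apply (10) to $\Delta_ju$ with $K_\beta$ and $p=\theta w_j^N$. This is allowed for any relation between $\beta$ and $\mu$, because (10) holds for all $p\ge0$. The boundary terms are summable by (16), so

$$
{\sum}'|j|^{1/2}\big([u_z]_j+|j|[u]_j\big)\le C+CP_\theta Z_{\theta/2}+CS_{\theta/2}Z_\theta+C_\delta J^{-1}Z_\theta. \tag{21}
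$$

Insert (20) into (21). Adding (19), (20), (21) and the low blocks proves (18).

**Step 5: a positive radius.** The Cauchy–Schwarz inequality gives $Z_{\theta/2}\le(Z_0Z_\theta)^{1/2}$ and $S_{\theta/2}\le C(S_0Z_\theta)^{1/2}$. For $\theta\le\min\{\theta_*,1/J\}$, inequality (18) therefore implies

$$
Z_\theta\le AZ_\theta^{1/2}+\epsilon Z_\theta^2,\qquad \epsilon=CS_0^{1/2}+C_\delta/J.
$$

Here $A$ is independent of $\delta$, $J$ and $N$, and it may be enlarged so that $A^2\ge Z_0$. By (17), choose first $\delta$ and then $J$ so that $9A^2\epsilon\le\frac13$.

The value $Z_\theta=9A^2$ is then impossible. By continuity, $Z_\theta<9A^2$ on the stated range of $\theta$, for every finite $N$. Letting $N\to\infty$ shows that $Z_\theta<\infty$ with $N=\infty$ for all small $\theta>0$.

**Step 6: the full radius.** Suppose that $\theta\le\theta_*$ and that $Z_{\theta/2}<\infty$ with $N=\infty$. By (17), choose first $\delta$ and then $J$ so that the coefficient of $Z_\theta$ on the right of (18) is at most $\frac12$ for all finite $N$. Absorb this term and let $N\to\infty$. It follows that $Z_\theta<\infty$ with $N=\infty$.

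Finitely many doublings reach $\theta_*$. Since $|q|_{\theta_*}\le CZ_{\theta_*}$,

$$
\|\Delta_jq(\xi,z)\|\le Ce^{-\theta_*(L-z)w_j}\qquad\text{on }T.
$$

As $q$ is real, $\|\Delta_{-j}q\|=\|\Delta_jq\|$. So $w_j$ may be replaced by $\max\{w_j,w_{-j}\}=\chi(\mu)|j|$.

Given $I$ and $\theta<1$, choose $L_0\le\min I$, $L$ close to $\ell$ and $\theta_*$ close to $1$, so that $\theta_*(L-z)\ge\theta(\ell-z)$ on $I$. This gives (7) with $\ell-z_2$ in place of the maximum. The hypothesis is invariant under $z\mapsto\ell-z$, which gives the same bound with $z_1$. Hence (7) holds. ∎

### 4.3 Necessity in Theorems 1 and 2

*Proof of 1 ⇒ 2 in Theorem 2.* Apply Proposition 2 with $\beta=1/b$ and $\mu=1/m$. If $b\le a$, then $\mu=\beta$. Otherwise $\mu=1/a$, and $x$ is the required second family. In both cases $\chi(\mu)^{-2}=2m$. ∎

*Proof of 1 ⇒ 2 in Theorem 1.* The terms are bounded on every $I\times I\times\mathbb R$, uniformly in $n$. For $|\lambda|<1$ and for $\lambda=1$, the sums $c^\lambda=\sum_n\lambda^nc_n$ and $x^\lambda=\sum_n\lambda^nx_n$ are therefore bounded there. By (2) they satisfy, in the sense of distributions,

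$$
b\,\partial_z^2c^\lambda=\lambda(\partial_tc^\lambda-dc^\lambda),\qquad a\,\partial_z^2x^\lambda=\lambda(\partial_tx^\lambda-c^1x^\lambda).
$$

Integrating (2) against a test function $\phi(t)$ shows that $\int(c^\lambda-1)\phi\,dt=O((z-\xi)^2)$, and likewise for $x^\lambda$. For $\operatorname{Re}\lambda>0$, interior regularity then shows that both functions have the Cauchy data $(1,0)$.

If $b\le a$, apply Proposition 2 to $c^\lambda$ with $\beta=\mu=\lambda/b$. If $b>a$, apply it to $(c^1,x^\lambda)$ with $\beta=1/b$ and $\mu=\lambda/a$. In both cases $d\in\mathcal D_\nu$ with

$$
\nu=\frac{2m}{|\lambda|+|\operatorname{Im}\lambda|}.
$$

Let $\lambda\to i$ within $\{|\lambda|<1,\ \operatorname{Re}\lambda>0\}$. Then $\nu\downarrow m$, so $d\in\mathcal D_m$. ∎

## 5 Trajectory assignment and examples

The terms (2) and the sums (4) are local in time. If $d$ and the output are independent of $t$ on an open time interval, then so is $\eta$. Transitions between steady formations can therefore be planned in the usual way in both cases of Corollary 1, including the one in which the series may diverge.

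**Example 1 (Sharpness of the output radii).** Let $d=0$. Give a component with diffusion coefficient $m$ the Cauchy data $(f,0)$, where

$$
f(t)=\sum_{k\ge1}e^{-Rk}\cos(k^2t)\in\mathcal G(R).
$$

Give the other component zero data. The chosen component solves the heat equation.

The $n$-th term of its series has a Fourier coefficient of modulus $\frac12e^{-Rk}(k|z-\xi|/\sqrt m)^{2n}/(2n)!$ at the frequency $k^2$. With $k=\lceil2n/R\rceil$, this is unbounded in $n$ if $|z-\xi|>\sqrt m\,R$.

Any solution is periodic by uniqueness. Its Fourier coefficients are $\frac12e^{-Rk}\cosh\big(k(z-\xi)\sqrt{i/m}\big)$, and these are unbounded if $|z-\xi|>\sqrt{2m}\,R$.

Thus the radii $\ell_\xi/\sqrt m$ and $\ell_\xi/\sqrt{2m}$ in Theorems 1 and 2 cannot be lowered. Neither can the constants $4$ and $8$ in Corollary 1 be raised.

**Example 2 (A nowhere differentiable coefficient).** Let

$$
d(z,t)=\sum_{k\ge1}2^{-k}\cos\big(4^kt+e^{4^k}z\big).
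$$

The left side of (3) is at most $2\sum_k2^{-k}4^{kn}e^{-4^k}\le2\,n!$. So $d\in\mathcal D_\nu$ for every $\nu>0$, and Corollary 1 applies to $d$ with any $D>0$.

Yet $d(z,\cdot)$ is nowhere differentiable, for every $z$. To see this, convolve it with a rescaled Schwartz kernel that isolates the frequency $4^k$. The result has modulus $2^{-k-1}$, whereas at a point of differentiability it would be $o(4^{-k})$.

**Example 3 (Separable coefficients).** Let $d=d_0(z)+g(z)f(t)$ with continuous factors, $f$ bounded and $g\not\equiv0$. Put $r=\sup\{\max\{z,\ell-z\}:g(z)\ne0\}$. Testing (3) on short intervals shows that

$$
d\in\mathcal D_\nu\iff f\in\mathcal G(r/\sqrt\nu).
$$

In particular $\mathcal D_m\ne\mathcal D_{2m}$.

If $b>a$, as in the simulations of Freudenthaler and Meurer (2019), choose $f\in\mathcal G(r/\sqrt{2b})\setminus\mathcal G(r/\sqrt{2a})$. Then the equation for $c$ has the properties of Theorem 2, but the cascade does not. Making the parameter diffuse faster than the positions therefore does not enlarge the class of admissible coefficients.

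## 6 Conclusion

For a bounded continuous reaction coefficient, formal integration of the agent continuum converges at all output positions exactly when $d\in\mathcal D_{\min\{a,b\}}$. The planned trajectories exist exactly when $d\in\mathcal D_{2\min\{a,b\}}$, and they are then obtained by summation. Both statements are uniform in time and locally uniform in space and in the output position. The necessity proofs use the whole family of positions. They do not characterise the coefficients that are admissible for one fixed position.

## References

- Apraiz, J., Bárcena-Petisco, J. A., Muñoz-Matute, J. (2026). Tracking controllability on moving targets for parabolic equations. arXiv:2603.28449.
- Bedrossian, J., Masmoudi, N. (2015). Inviscid damping and the asymptotic stability of planar shear flows in the 2D Euler equations. *Publ. Math. IHÉS* 122.
- Chemin, J.-Y., Lerner, N. (1995). Flot de champs de vecteurs non lipschitziens et équations de Navier–Stokes. *J. Differential Equations* 121.
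- Davron, L., Lissy, P. (2025). Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2. arXiv:2511.07326.
- Foias, C., Temam, R. (1989). Gevrey class regularity for the solutions of the Navier–Stokes equations. *J. Funct. Anal.* 87.
- Freudenthaler, G., Meurer, T. (2019). PDE-based multi-agent formation control using flatness and backstepping: analysis, design and robot experiments. arXiv:1912.10539.
- Frihauf, P., Krstic, M. (2011). Leader-enabled deployment onto planar curves: a PDE-based approach. *IEEE Trans. Automat. Control* 56.
- Gröbner, P. (1992). *Banachräume glatter Funktionen und Zerlegungsmethoden.* Thesis, University of Vienna.
- Guo, Y.-J. L., Littman, W. (1995). Null boundary controllability for semilinear heat equations. *Appl. Math. Optim.* 32.
- Hardy, G. H. (1949). *Divergent Series.* Oxford University Press.
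- Kannai, Y. (1990). Nonexistence for a boundary value problem arising in parabolic theory. *Israel J. Math.* 71.
- Laroche, B., Martin, P., Rouchon, P. (2000). Motion planning for the heat equation. *Int. J. Robust Nonlinear Control* 10.
- Laurent, C., Rivas, I., Rosier, L. (2025). Exact controllability of anisotropic 1D partial differential equations in spaces of analytic functions. arXiv:2502.03800.
- Laurent, C., Rosier, L. (2020). Exact controllability of semilinear heat equations in spaces of analytic functions. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 37.
- Martin, P., Rosier, L., Rouchon, P. (2016). Null controllability of one-dimensional parabolic equations by the flatness approach. *SIAM J. Control Optim.* 54.
- Meurer, T., Krstic, M. (2011). Finite-time multi-agent deployment: a nonlinear PDE motion planning approach. *Automatica* 47.
- Meurer, T., Kugi, A. (2009). Trajectory planning for boundary controlled parabolic PDEs with varying parameters on higher-dimensional spatial domains. *IEEE Trans. Automat. Control* 54.
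- Meurer, T., Zeitz, M. (2005). Feedforward and feedback tracking control of nonlinear diffusion-convection-reaction systems using summability methods. *Ind. Eng. Chem. Res.* 44.
- Saut, J.-C., Scheurer, B. (1987). Unique continuation for some evolution equations. *J. Differential Equations* 66.
- Savchuk, A. M., Shkalikov, A. A. (1999). Sturm–Liouville operators with singular potentials. *Math. Notes* 66.
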